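# The Optimality of Naive Bayes Beyond the Average: A Sharp Exponential Inequality for a System of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kupervasser proved that the Naive Bayes classifier has the least mean squared error when all correlation models are equally probable. We strengthen this comparison of means to an exponential inequality with an asymptotically best possible exponent. For $K$ variables and correlation models on a grid with $N^K$ cells, Naive Bayes strictly beats any fixed different rule on all but an exponentially small fraction of the models. A rule that receives $I$ nats of information about the true model gains on average at most $(1+o(1))\theta_*I/N^K$, where $\theta_*$ is the largest class probability, and this constant is sharp. The bounds hold for all marginals and all numbers of variables and classes. We also find the limiting mean error, and the best exponent for every continuous loss.

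## I. Introduction

The Naive Bayes classifier is used in recognition and diagnostics even when the variables are clearly correlated, and more elaborate models often gain little over it. Domingos and Pazzani [2] explained this for zero-one loss. Zhang [3] and Kuncheva [4] found patterns of dependence that leave its decisions optimal. Garg and Roth [5] counted the data sets with given marginals and showed that almost all are close to the product distribution.

Our starting point is the theorem of Kupervasser [1], which concerns the estimated probabilities themselves. The distribution of each variable in each class is known. The correlations are described by functions on a grid with $N$ steps per variable, and all admissible functions are equally probable. The theorem says that Naive Bayes minimizes the mean squared distance to the true posterior. Thus, if $G$ is the amount by which another rule improves on Naive Bayes, then $E[G]\le0$.

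This does not say how often another rule wins, or how much can be gained by a rule fitted to the actual correlations. The mechanism of [5] is not available here, since the error of Naive Bayes generally does not tend to zero in this model (Section VIII). We answer both questions by proving that

$$E\exp\left(\eta\,\frac{N^K}{\theta_*}\,G\right)\le1. \tag{1}$$

Here $\eta$ depends only on $N$ and $K$, is bounded below by a positive absolute constant, and tends to $1$ as $N^K\to\infty$. It cannot be replaced by a constant greater than $1$. The theorem of [1] follows from (1) by Jensen's inequality.

The closest technical work concerns transportation polytopes. Chatterjee, Diaconis and Sly [6] compare a uniform doubly stochastic matrix with independent exponential variables, losing a factor $N^{4N}$ for general events. We use the representation of volumes by exponential variables due to Barvinok and Hartigan [7]. We bound the resulting Fourier integral by the Brascamp–Lieb inequality, as Barvinok and Rudelson [8] do. The estimates of [8] lose a factor exponential in the number of constraints, and our main task is to remove all such factors. The result, Lemma 4, is an analogue of a bound of Perrault et al. [9] for Dirichlet distributions, where only the total mass is fixed. Inequalities of the form (1) are called central conditions in learning theory [10]. The passage from them to bounds for selected rules is standard [10, 11].

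Section II states the problem and Section III fixes notation. Sections IV and V describe the correlation models and the distance. Section VI gives two basic estimates. Section VII proves (1), its consequences and its sharpness. Section VIII computes the mean distance, Section IX treats other losses, and Section X concludes.

## II. Statement of the problem

The class $A$ takes values in $\{1,\dots,L\}$, $L\ge2$, with probabilities $\theta_i>0$. Put $\theta_*=\max_i\theta_i$. We observe real variables $X=(X_1,\dots,X_K)$, $K\ge2$. Given $A=i$, the variable $X_j$ has a known density $h_{ij}$ and distribution function $H_{ij}$. The $j$th classifier reports $\alpha_{ij}=P(A=i\mid X_j=x_j)$.

A *rule* is a measurable map $\Gamma$ from $\mathbb R^K$ to the probability vectors of length $L$. This includes every way of combining the $\alpha_{ij}$ and $\theta_i$. Put

$$h_i(x)=\prod_jh_{ij}(x_j),\qquad \rho=\sum_i\theta_ih_i,\qquad p_i=\frac{\theta_ih_i}{\rho}.$$

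Points with $\rho=0$ play no role. The Naive Bayes rule is $\Gamma_0=p$, and $p_i$ is proportional to $\theta_i^{1-K}\prod_j\alpha_{ij}$. We want to bound the distribution of the advantage of an arbitrary rule over $\Gamma_0$.

## III. Notation and preliminaries

Fix $N\ge2$. There are $M=N^K$ cells $c\in\{1,\dots,N\}^K$, and an *array* is a vector in $\mathbb R^M$ indexed by cells. Inequalities between arrays and functions of arrays are taken entrywise. The Euclidean norm is $|\cdot|$, and logarithms are natural.

Let $U$ be the space of arrays $\xi_c=\sum_ja_j(c_j)$, and let $\Pi$ be the orthogonal projection onto $U$. Put

$$r=\dim U=K(N-1)+1,\qquad d=M-r,\qquad \kappa=r/M.$$

Permutations of the indices along each axis preserve $U$ and act transitively on cells. Hence all diagonal entries of $\Pi$ equal $\kappa$. Since $r\le KN$ and $K\le\log_2M$, we have $\kappa\to0$ as $M\to\infty$, and

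$$r\kappa\le4\quad(K=2),\qquad r\kappa\le K^2M^{-1/3}\to0\quad(K\ge3). \tag{2}$$

Besides textbook inequalities, we use three results.

**Brascamp–Lieb inequality, in Ball's form [12].** Let $V\subset\mathbb R^M$ be a $k$-dimensional subspace whose orthogonal projection has constant diagonal $k/M$. For integrable $f_c\ge0$,

$$\int_V\prod_cf_c(y_c)^{k/M}\,dy\le(M/k)^{k/2}\prod_c\Big(\int_{\mathbb R}f_c\Big)^{k/M}. \tag{3}$$

**Canfield–McKay formula [13].** The Euclidean volume of the polytope of $N\times N$ doubly stochastic matrices is

$$(2\pi)^{-N+1/2}N^{-(N-1)^2}e^{N^2+1/3+o(1)}. \tag{4}$$

**Bretagnolle–Huber inequality [14].** For probability vectors $p,q$, with $\mathrm{TV}(p,q)=\frac12\sum_i|p_i-q_i|$ and $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$,

$$1-\mathrm{TV}(p,q)^2\ge e^{-\mathrm{KL}(p\|q)}. \tag{5}$$

## IV. Generic form of $P(A\mid x)$ and restrictions on the correlations

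The density of $X$ in class $i$ is $h_i(x)$ times a copula density evaluated at $(H_{i1}(x_1),\dots,H_{iK}(x_K))$. As in [1], we divide $[0,1]^K$ into $M$ equal cubes and take the copula density to be constant on each. It is then an array $J_i$.

Let $c_i(x)$ be the cell containing $(H_{ij}(x_j))_j$, and write $J_i(x)=J_{i,c_i(x)}$. Under $h_i$, each value of $c_i(x)$ has probability $1/M$. The true density of $X$ and the true posterior are

$$\rho_J(x)=\rho(x)\sum_kp_k(x)J_k(x),\qquad P_i(x)=\frac{p_i(x)J_i(x)}{\sum_kp_k(x)J_k(x)}. \tag{6}$$

The array $J_i$ must be nonnegative and have average $1$ on every slice $\{c:c_j=k\}$. That is, it belongs to the $d$-dimensional polytope

$$\mathcal P=\{y\ge0:\Pi y=\mathbf1\}.$$

Following [1], we take $J_1,\dots,J_L$ independent and uniform on $\mathcal P$. The symbols $E$ and $\Pr$ refer to this choice. The marginals $h_{ij}$ are fixed and arbitrary. In particular, (1) also holds after the additional averaging over marginals made in [1].

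## V. Definition of distance

Define the distance of a rule from the true posterior, and its gain over Naive Bayes, by

$$\|\Gamma-P\|=\frac12\int\rho_J\,|\Gamma-P|^2dx,\qquad G(\Gamma)=\|\Gamma_0-P\|-\|\Gamma-P\|.$$

For two classes this is the distance of [1].

Let $e_i$ be the $i$th unit vector, and put

$$\ell(\gamma,i)=\tfrac12|\gamma-e_i|^2,\qquad \delta_i(p,\gamma)=\ell(p,i)-\ell(\gamma,i).$$

The difference $\sum_iP_i\ell(\gamma,i)-\frac12|\gamma-P|^2$ does not depend on $\gamma$. Therefore

$$G(\Gamma)=\sum_i\theta_i\int\delta_i(p(x),\Gamma(x))\,J_i(x)\,h_i(x)\,dx. \tag{7}$$

By symmetry each entry of $J_i$ has mean $1$. Hence

$$E[G(\Gamma)]=-\Delta(\Gamma),\qquad \Delta(\Gamma)=\frac12\int\rho\,|\Gamma-p|^2dx.$$

This identity is the optimality theorem of [1].

## VI. Estimates for the basic functions

In Lemmas 1–4, $J$ is a single uniform element of $\mathcal P$. The exponential limit in the first lemma is known for $K=2$ from [6].

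### Lemma 1

*Let $Y$ be exponential with mean $1$. Then $Ef(J_c)\le Ef(Y)$ for every convex $f$. Moreover, $J_c$ and $Y$ can be coupled so that $E|J_c-Y|\le2r/d$.*

**Proof.** By the Brunn–Minkowski inequality, $\Pr(J\ge z)^{1/d}$ is concave on the convex set of arrays $z\ge0$ lying below some point of $\mathcal P$. It is invariant under permutations along the axes, and it equals $1-t$ at $z=t\mathbf1$. Average an array with a single nonzero entry $v$ over these permutations. This gives

$$\Pr(J_c\ge v)\le(1-v/M)_+^d\le e^{-dv/M}.$$

The means of $J_c$ and $Y$ agree, so the quantile coupling has

$$E|J_c-Y|=2\int_0^\infty\big(\Pr(J_c\ge v)-e^{-v}\big)_+dv\le2(M/d-1)=2r/d.$$

The function $\log\Pr(J_c\ge v)+v$ is concave and vanishes at $0$. Thus $\Pr(J_c\ge v)-e^{-v}$ changes sign at most once, from plus to minus, and its integral is zero. Its integral against the nondecreasing function $f'$ is therefore nonpositive. That integral is $Ef(J_c)-Ef(Y)$. ∎

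### Lemma 2

*For a positive array $m$, let $\mathcal P(m)=\{y\ge0:\Pi y=\Pi m\}$. Then*

$$\operatorname{vol}\mathcal P(m)\ge e^M\big(2\pi e\max_cm_c^2\big)^{-r/2}\prod_cm_c,\qquad \operatorname{vol}\mathcal P\le e^M. \tag{8}$$

*For every array $s<\mathbf1$,*

$$Ee^{(d/M)\langle s,J\rangle}\le e^r\prod_c(1-s_c)^{-d/M}. \tag{9}$$

**Proof.** Let $Y$ have independent exponential entries with means $m_c$. Its entropy is $M+\sum_c\log m_c$. The entropy of $\Pi Y$ is at most $\frac r2\log(2\pi e\max_c m_c^2)$, by the Gaussian bound. The conditional entropy of $Y-\Pi Y$ given $\Pi Y$ is at most $E\log\operatorname{vol}\mathcal P(Y)$. By Brunn–Minkowski and Jensen, this is at most $\log\operatorname{vol}\mathcal P(m)$. The chain rule gives the first bound.

Now apply (3) to $U^\perp$, with $f_c(v)=e^{-(1-s_c)(1+v)}$ for $v\ge-1$ and $f_c(v)=0$ otherwise. Since $\sum_cy_c=M$ on $\mathcal P$ and $(M/d)^{d/2}\le e^{r/2}$, we get

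$$\int_{\mathcal P}e^{(d/M)\langle s,y\rangle}dy\le e^{M-r/2}\prod_c(1-s_c)^{-d/M}.$$

Taking $s=0$ gives the second bound. Dividing by the first bound at $m=\mathbf1$ gives (9), because $(2\pi)^{r/2}\le e^r$. ∎

## VII. Optimization

Because of the factor $e^r$, inequality (9) does not even recover $E[G]\le0$. Lemma 3 brings the factor close to $1$, and Lemma 4 removes it. Write

$$\psi(v)=-v-\log(1-v),\qquad \Psi(s)=\sum_c\psi(s_c).$$

### Lemma 3

*For every $\varepsilon\in(0,1)$ there is $M_0$ such that, whenever $M\ge M_0$ and $s<\mathbf1$,*

$$\log Ee^{(1-\varepsilon)\langle s,J-\mathbf1\rangle}\le\varepsilon+(1-\varepsilon)\Psi(s).$$

**Proof.** *Step 1: a Fourier integral.* Let $d\nu=(2\pi)^{-r/2}d\xi$ on $U$. For positive $m\in\mathcal P$ define

$$S(m)=-\sum_c\log m_c=\sum_c(m_c-1-\log m_c),$$

$$\varphi_m(\xi)=\prod_c\frac{e^{-\mathrm im_c\xi_c}}{1-\mathrm im_c\xi_c},\qquad F(m)=\int_U\varphi_m\,d\nu.$$

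For $a\in\{1,2\}$, apply (3) to $U$ with $f_c(v)=(1+am_c^2v^2)^{-1/(2a\kappa)}$. The beta integral gives $\int f_c=m_c^{-1}\sqrt{2\pi\kappa}\,(1+O(\kappa))$. Hence, for large $M$,

$$\int_U\prod_c(1+am_c^2\xi_c^2)^{-1/(2a)}\,d\nu\le e^{\kappa S(m)+O(r\kappa)}, \tag{10}$$

with an absolute implied constant. For $a=1$ the left side is $\int|\varphi_m|\,d\nu$.

*Step 2: reduction to a bound on $F$.* Given an array $t$, let $m$ maximize $\langle t,m\rangle-S(m)$ on $\mathcal P$. Then $m>0$ and $t+1/m\in U$. Consequently

$$\langle t,y\rangle=\langle t,m\rangle+M-\sum_cy_c/m_c\qquad(y\in\mathcal P).$$

Let $Y$ have independent exponential entries with means $m_c$. The density of $\Pi Y$ at $\mathbf1$ is $e^{S(m)}\int_{\mathcal P}e^{-\sum_c y_c/m_c}dy$. This density is log-concave, hence continuous at the interior point $\mathbf1$ of its support. By Fourier inversion its value there is $(2\pi)^{-r/2}F(m)$. Thus

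$$\int_{\mathcal P}e^{\langle t,y\rangle}dy=(2\pi)^{-r/2}e^{M+\langle t,m\rangle-S(m)}F(m). \tag{11}$$

For $t=0$ the maximizer is $\mathbf1$. We shall prove that, for large $M$ and all positive $m\in\mathcal P$,

$$F(m)/F(\mathbf1)\le e^{\varepsilon+\varepsilon S(m)}. \tag{12}$$

This suffices. Indeed, take $t=(1-\varepsilon)s$. By (11) and (12), the logarithm in the lemma is at most

$$\varepsilon+(1-\varepsilon)\sum_c\big[(s_c-1)(m_c-1)+\log m_c\big].$$

The maximum of each bracket over $m_c>0$ is $\psi(s_c)$.

*Step 3: proof of (12) for $K\ge3$.* Write $\varphi_{\mathbf1}=|\varphi_{\mathbf1}|e^{-\mathrm i\Phi}$, where $\Phi=\sum_c(\xi_c-\arctan\xi_c)$. Let $\xi$ be standard Gaussian on $U$, so that each entry has variance $\kappa$. Since $\Phi$ is odd, the Gaussian Poincaré inequality gives

$$E\Phi^2\le\sum_cE\xi_c^4=3r\kappa.$$

Also $|\varphi_{\mathbf1}(\xi)|\ge e^{-|\xi|^2/2}$ everywhere. With (10), this gives

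$$F(\mathbf1)\ge E\cos\Phi-\int\big(|\varphi_{\mathbf1}|-e^{-|\xi|^2/2}\big)d\nu\ge1-O(r\kappa).$$

Now (12) follows from (2) and (10).

*Step 4: proof of (12) for $K=2$.* Here $\mathcal P$ is $N$ times the doubly stochastic polytope. By (4) and (11), $F(\mathbf1)\to e^{1/3}$. By (2) and (10), $F(m)/F(\mathbf1)\le e^{\kappa S(m)+C_1}$ for an absolute constant $C_1>0$. This proves (12) for large $N$ when $S(m)\ge R:=2C_1/\varepsilon$.

It remains to show that $F(m)-F(\mathbf1)\to0$ uniformly on $\{S(m)\le R\}$. On this set the entries of $m$ lie in a compact subinterval of $(0,\infty)$ depending only on $R$. The array $u=m-\mathbf1\in U^\perp$ therefore satisfies $|u|\le C$. From here on, constants may depend on $R$. Put

$$Q(\xi)=\sum_c\min(\xi_c^4,1),\qquad \omega(\xi)=\prod_c(1+2\xi_c^2)^{-1/4}.$$

By (10), $\int\omega\,d\nu\le C$. Moreover,

$$\frac{\omega}{|\varphi_{\mathbf1}|}=\prod_c\Big(1+\frac{\xi_c^4}{1+2\xi_c^2}\Big)^{1/4}\ge\prod_c\Big(1+\frac{\min(\xi_c^4,1)}3\Big)^{1/4}\ge e^{Q/16}.$$

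The derivative of $\frac12\log(1+m_c^2\xi_c^2)$ in $m_c$ lies between $0$ and $C\min(\xi_c^2,1)$. By Cauchy–Schwarz,

$$|\varphi_m|\le|\varphi_{\mathbf1}|e^{C\sqrt Q}\le C\omega e^{-Q/32}.$$

So the region $Q>T$ contributes at most $Ce^{-T/32}$ to $|F(m)-F(\mathbf1)|$.

Fix $T$ and suppose $Q\le T$. Every $\xi\in U$ satisfies

$$\xi_{ij}=\xi_{i,j+k}+\xi_{i+k,j}-\xi_{i+k,j+k}\qquad(k=1,\dots,N-1),$$

with indices modulo $N$. The triples of cells on the right are disjoint, and each contains an entry of modulus at least $|\xi_{ij}|/3$. For $N-1>T$ it follows that $\max_c|\xi_c|\le3(T/(N-1))^{1/4}$. In particular $\sum_c\xi_c^4=Q\le T$ for large $N$.

The function $-\mathrm iv-\log(1-\mathrm iv)$ has derivative $-v+O(v^2)$. Integrating from $\xi_c$ to $m_c\xi_c$ gives

$$\log\frac{\varphi_m}{\varphi_{\mathbf1}}=-\langle u,\xi^2\rangle+O\Big(\sum_cu_c^2\xi_c^2+\sum_c|u_c||\xi_c|^3\Big)=-\langle u,\xi^2\rangle+o(1),$$

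uniformly in $m$ and $\xi$. Since $|\langle u,\xi^2\rangle|\le C\sqrt T$, we obtain

$$|\varphi_m-\varphi_{\mathbf1}|\le C_T\,\omega\,\big(|\langle u,\xi^2\rangle|+o(1)\big).$$

Row and column permutations preserve $\omega$, $Q$ and $\nu$. They act irreducibly on $U^\perp$, which is the tensor product of the standard representations of the two symmetric groups. By Schur's lemma, the average of $\langle u,gv\rangle^2$ over these permutations $g$ is at most $|u|^2|v|^2/(N-1)^2$ for any array $v$. Hence

$$\int_{Q\le T}\langle u,\xi^2\rangle^2\,\omega\,d\nu\le\frac{CT}{(N-1)^2}.$$

By Cauchy–Schwarz, the region $Q\le T$ contributes $o(1)$. Let $N\to\infty$ and then $T\to\infty$. ∎

### Lemma 4

*There is a largest $\eta=\eta(N,K)\in(0,1]$ such that*

$$Ee^{\eta\langle s,J\rangle}\le\prod_c(1-s_c)^{-\eta}\qquad\text{for all }s<\mathbf1. \tag{13}$$

*It satisfies $\eta\to1$ as $M\to\infty$, and $\inf_{N,K}\eta>0$.*

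**Proof.** Hölder's inequality and Lemma 1 give (13) with $\eta=1/M$. The condition is closed, so a largest value exists. Only finitely many pairs $(N,K)$ have $M$ below a given bound. It is therefore enough to prove the limit.

Fix a sufficiently small $\beta>0$, and put $a=1-\beta^4$ and $b=1-3\beta$. Take $M$ so large that Lemma 3 holds with $\varepsilon=\beta^4$. We show that

$$\log Ee^{ab\langle s,J-\mathbf1\rangle}\le ab\,\Psi(s), \tag{14}$$

which is (13) with $\eta=ab$.

First suppose $|s|\ge\beta$. From $\psi(v)=v^2\int_0^1t(1-tv)^{-1}dt$ we get

$$b\psi(v)-\psi(bv)=b(1-b)v^2\int_0^1\frac{t\,dt}{(1-tv)(1-btv)}\ge\frac{b(1-b)}8\min(v^2,1).$$

Also $\sum_c\min(s_c^2,1)\ge\beta^2$. Lemma 3 at $bs$ thus bounds the left side of (14) by $\beta^4+ab\Psi(s)-3ab\beta^3/8$. For small $\beta$ this proves (14).

Now suppose $0<|s|<\beta$. Put

$$Z=a\langle\beta s/|s|,J-\mathbf1\rangle,\qquad \sigma=b|s|/\beta<1.$$

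Write $e^v=1+v+v^2g(v)$. The function $g(v)=\int_0^1(1-t)e^{tv}dt$ is convex, so

$$g(\sigma Z)\le\tfrac{1+\sigma}2g(Z)+\tfrac{1-\sigma}2g(-Z).$$

We have $EZ=0$, and $\frac{v^2}{2(1+\beta)}\le\psi(v)\le\frac{v^2}{2(1-\beta)}$ for $|v|\le\beta$. Using Lemma 3 for $\pm Z$, we find

$$
\begin{aligned}
\log Ee^{\sigma Z}&\le\sigma^2\max_\pm\big(Ee^{\pm Z}-1\big)\\
&\le\sigma^2\Big(\exp\Big(\beta^4+\frac{\beta^2}{2(1-\beta)}\Big)-1\Big)\\
&=\tfrac12b^2|s|^2\big(1+\beta+O(\beta^2)\big)\\
&\le b\,\big(1-\beta+O(\beta^2)\big)\Psi(s).
\end{aligned}
$$

For small $\beta$ this is at most $ab\Psi(s)$, which proves (14). Finally, $ab\to1$ as $\beta\to0$. ∎

### Lemma 5

*Let $p,\gamma$ be probability vectors, $\delta_i=\delta_i(p,\gamma)$ and $\sigma=\frac12|\gamma-p|^2$. Then $\delta_i<1$ whenever $p_i>0$. Summing over these $i$,*

$$\sum_ip_i\log(1-\delta_i)\ge0,\qquad \sum_ip_i\log(1-\delta_i/2)\ge\sigma/5.$$

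**Proof.** We have $\delta_i\le\frac12|p-e_i|^2\le(1-p_i)^2<1$. Define a probability vector on the support of $p$ by $q_i=zp_i/(1-\delta_i)$, where $z$ is the normalizing constant. Then (5) gives

$$z=\sum_iq_i(1-\delta_i)=1-\tfrac12|p-q|^2+\tfrac12|\gamma-q|^2\ge1-\mathrm{TV}(p,q)^2\ge e^{-\mathrm{KL}(p\|q)}.$$

Hence $\sum_ip_i\log(1-\delta_i)=\log z+\mathrm{KL}(p\|q)\ge0$.

Next put $\delta_i'=\delta_i(p,(p+\gamma)/2)=\delta_i/2+\sigma/4$. Superadditivity of the weighted geometric mean and the first inequality give

$$\prod_i(1-\delta_i/2)^{p_i}\ge\prod_i(1-\delta_i')^{p_i}+\sigma/4\ge1+\sigma/4.$$

Since $\sigma\le1$, we have $\log(1+\sigma/4)\ge\sigma/5$. ∎

### Theorem 1 (exponential optimality)

*Put $\lambda=\eta(N,K)N^K/\theta_*$. For all $N,K,L\ge2$, all class probabilities and marginals, and every rule $\Gamma$,*

$$Ee^{\lambda G(\Gamma)}\le1,\qquad \Pr\big(G(\Gamma)\ge0\big)\le e^{-\lambda\Delta(\Gamma)/5}. \tag{15}$$

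*In particular, $\Pr(G(\Gamma)\ge\varepsilon)\le e^{-\lambda\varepsilon}$ for every $\varepsilon>0$. All three bounds also hold with the explicit exponent $d/\theta_*$ in place of $\lambda$, if their right sides are multiplied by $e^{Lr}$.*

**Proof.** Abbreviate $\delta_i(p(x),\Gamma(x))$ to $\delta_i$. Let $\bar\delta_{ic}$ be its average under $h_i$ on $\{x:c_i(x)=c\}$. By (7),

$$MG=\sum_{i,c}\theta_i\bar\delta_{ic}J_{ic}.$$

Take $\tau\ge0$ such that $\tau\theta_i\delta_i<1$ wherever $h_i>0$. Apply Lemma 4 to each of the independent arrays $J_i$, and then Jensen's inequality within each cell:

$$
\begin{aligned}
\log Ee^{\eta\tau MG}&\le-\eta\sum_{i,c}\log(1-\tau\theta_i\bar\delta_{ic})\\
&\le-\eta M\int\rho\sum_i\frac{p_i}{\theta_i}\log(1-\tau\theta_i\delta_i)\,dx.
\end{aligned}\tag{16}
$$

Set $\tau=b/\theta_*$ with $0<b\le1$. By concavity, $\log(1-tv)\ge t\log(1-v)$ for $t\in[0,1]$ and $v<1$. With $t=\theta_i/\theta_*$ this gives

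$$\log Ee^{b\lambda G}\le-\lambda\int\rho\sum_ip_i\log(1-b\delta_i)\,dx. \tag{17}$$

By Lemma 5, the right side is at most $0$ for $b=1$, and at most $-\lambda\Delta(\Gamma)/5$ for $b=1/2$. Markov's inequality gives both probability bounds. For the explicit version, use (9) instead of (13) for each class. ∎

For example, take two equally probable classes, $K=20$ and $N=2$. By the explicit version, a given rule gains $10^{-3}$ or more on a fraction less than $e^{-2000}$ of the correlation models.

### Corollary (rules that depend on the true correlations)

*(i) Let $\Gamma_1,\Gamma_2,\dots$ be rules with weights $w_k>0$, $\sum_kw_k\le1$, and let $t>0$. With probability at least $1-e^{-t}$,*

$$G(\Gamma_k)\le\frac{\log(1/w_k)+t}{\lambda}\qquad\text{for all }k\text{ simultaneously}.$$

*(ii) Let $W$ be any random variable, such as a training sample, whose mutual information with $(J_1,\dots,J_L)$ is $I$. Every rule $\Gamma_W$ chosen measurably from $W$ satisfies*

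$$E\|\Gamma_W-P\|\ge E\|\Gamma_0-P\|-\frac{\theta_*I}{\eta N^K}.$$

**Proof.** For (i), apply Markov's inequality to $\sum_kw_ke^{\lambda G(\Gamma_k)}$. For (ii), let $W'$ have the law of $W$ and be independent of the arrays. The Donsker–Varadhan inequality gives

$$\lambda E[G(\Gamma_W)]\le I+\log Ee^{\lambda G(\Gamma_{W'})}\le I.\qquad∎$$

The theorem of [1] is the case $I=0$. By (i), with high probability a family of $e^{o(N^K)}$ rules gains only $o(1)$, even if its best member is selected with full knowledge of the correlations.

### Theorem 2 (sharpness)

*Fix $K$, the class probabilities and $a>1$. There are $C,\varepsilon_0>0$ with the following property. For all large $N$ and all $\varepsilon\in[CN^{1-K},\varepsilon_0]$, there are marginals and a rule such that*

$$\Pr(G\ge\varepsilon)\ge\exp(-a\varepsilon N^K/\theta_*).$$

**Proof.** Assume $\theta_1=\theta_*$. Fix a small $\beta\in(0,1/2)$ and put $n=\lfloor\beta N\rfloor$. For large $N$ we have $b:=n/N\ge\beta/2$. Let every marginal be uniform on $[0,1]$ in class 1, on $[0,b]$ in class 2, and on $[2,3]$ in any other class. Put

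$$B=\bigcup_{k\le n}\Big(\frac{k-1}N,\frac kN\Big]^K.$$

On $B$ the vector $p$ is constant, with $p_1\le\beta/\theta_2$ and $p_2=1-p_1$. Let $\Gamma=e_1$ on $B$ and $\Gamma=p$ elsewhere. By (7),

$$G=\frac{\theta_*p_2^2}{M}\sum_{k\le n}J_{1,(k,\dots,k)}-Z,$$

where $Z\ge0$ depends only on $J_2$ and $EZ\le\int_Bh_2=n^{1-K}$. If $C$ is large, Markov's inequality gives $\Pr(Z\le\beta\varepsilon)\ge1/2$.

Put $w=(1+\beta)\varepsilon/(\theta_*p_2^2b)$, and choose $\varepsilon_0$ so that $Kw\le\beta$. Let the array $z$ equal $wN^{K-1}$ on these $n$ diagonal cells and $0$ elsewhere. The independent events $J_1\ge z$ and $Z\le\beta\varepsilon$ together imply $G\ge\varepsilon$. We have

$$\sum_cz_c=wbM,\qquad (\Pi z)_c=w\big(\#\{j:c_j\le n\}-(K-1)b\big)\in[-\beta,\beta].$$

In particular $|\Pi z|^2=\langle z,\Pi z\rangle\le\beta wbM$.

The set $\{y\in\mathcal P:y\ge z\}$ is a translate of $\mathcal P(\mathbf1-\Pi z)$. Use (8) and the inequality $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$. We get

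$$\log\Pr(J_1\ge z)\ge\sum_c\log(1-(\Pi z)_c)-2r\ge-(1+\beta)wbM-2r.$$

Since $2r+\log2\le3KN\le3K\varepsilon M/C$,

$$\log\Pr(G\ge\varepsilon)\ge-\Big(\frac{(1+\beta)^2}{p_2^2}+\frac{3K}C\Big)\frac{\varepsilon M}{\theta_*}.$$

The bracket is less than $a$ if $\beta$ is small and then $C$ is large. ∎

Thus, as $N\to\infty$, the largest exponent for which $Ee^{\lambda G}\le1$ holds for all marginals and rules is $(1+o(1))N^K/\theta_*$.

The constant in part (ii) of the corollary is sharp too. Let $W$ be the indicator of the event $G\ge\varepsilon$ in Theorem 2, and let $q$ be its probability. Use $\Gamma$ when $W=1$ and $\Gamma_0$ otherwise. The mean gain is at least $q\varepsilon$, while $I\le q(1+\log(1/q))\le q(1+a\varepsilon M/\theta_*)$ and $\varepsilon M\to\infty$.

## VIII. Mean distance between Naive Bayes and the actual probability

In [1] the mean distance $\mathrm{DIS}=E\|\Gamma_0-P\|$ is expressed through a constant $E\int\rho_JP_1^2$, which is only shown to lie between $\theta_1^2$ and $\theta_1$. For two classes this constant equals $\mathrm{DIS}+\int\rho p_1^2$, so the next result determines it up to $r/d$.

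### Theorem 3

*Let $Y_1,\dots,Y_L$ be independent exponentials with mean $1$, and put*

$$D(p)=\frac12E\left[\frac{\sum_ip_i^2Y_i^2}{\sum_ip_iY_i}\right]-\frac12|p|^2.$$

*Then $0\le\int\rho D(p)\,dx-\mathrm{DIS}\le r/d$. For two classes, with $a=p_1-p_2$,*

$$D(p)=4p_1^2p_2^2\,\frac{\operatorname{artanh}a-a}{a^3},\qquad \mathrm{DIS}\le\frac{\theta_1\theta_2}3,$$

*where the formula is extended by continuity at $a=0,\pm1$.*

**Proof.** Let $f(y)=\sum_ip_i^2y_i^2/\sum_ip_iy_i$. Expanding the square and using (6),

$$\mathrm{DIS}=\frac12\int\rho\,\big(Ef(J_1(x),\dots,J_L(x))-|p|^2\big)dx.$$

The function $f$ is convex. With $q_i=p_iy_i/\sum_kp_ky_k$, its $i$th partial derivative is $p_i(2q_i-|q|^2)\in[-p_i,p_i]$. Replace the $J_i(x)$ by the $Y_i$ one at a time. By Lemma 1, the $i$th replacement increases $Ef$ by an amount between $0$ and $2p_ir/d$. This proves the first assertion.

For two classes, $Y_1+Y_2$ has mean $2$ and is independent of the uniform variable $Y_1/(Y_1+Y_2)$. The two coordinates contribute equally to the squared distance, so

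$$D(p)=E\frac{p_1^2Y_1^2}{p_1Y_1+p_2Y_2}-p_1^2=2p_1^2\int_0^1\frac{v^2\,dv}{p_2+av}-p_1^2.$$

The integral equals $\frac1{2a}-\frac{p_2}{a^2}+\frac{2p_2^2}{a^3}\operatorname{artanh}a$, which gives the formula. The power series shows that $(\operatorname{artanh}a-a)/a^3\le1/(3(1-a^2))$, and $1-a^2=4p_1p_2$. Hence $D(p)\le p_1p_2/3$. Finally use Jensen's inequality and $\int\rho p_1=\theta_1$. ∎

For example, $\mathrm{DIS}\to1/12$ for two equally probable classes with the same marginals. The true posterior is then much better than Naive Bayes. By the corollary, recovering any fixed part of the difference requires of order $N^K$ nats of information.

## IX. The case of other loss functions

Now let $\ell(\gamma,i)$ be any bounded measurable loss. Define $\delta_i$ as before and $G$ by (7), so that $G$ is the reduction in expected loss. Put $\mu(v)=1/(1-v)$ for $v<1$ and $\mu(v)=\infty$ otherwise. Call $\tau\ge0$ *admissible* if

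$$\sum_{i:p_i>0}\frac{p_i}{\theta_i}\log\mu\big(\tau\theta_i\delta_i(p,\gamma)\big)\le0\qquad\text{for all probability vectors }p,\gamma. \tag{18}$$

By convexity, the admissible numbers form an interval containing $0$. Let $\tau_\ell$ be its supremum.

### Theorem 4

*(i) If $\tau$ is admissible, then $Ee^{\eta\tau N^KG}\le1$ for all marginals and rules.*

*(ii) Suppose $\ell$ is continuous and $\tau$ is not admissible. For fixed $K$ and all large $N$, there are marginals and a rule with $Ee^{\tau N^KG}>1$. Thus the best exponent, divided by $N^K$, tends to $\tau_\ell$.*

*(iii) Suppose $0\le\ell\le1$ and $\sum_ip_i\delta_i(p,\gamma)\le0$ for all $p,\gamma$. This includes zero-one loss. Then $\Pr(G\ge\varepsilon)\le e^{-\lambda\varepsilon^2/3}$ for $0<\varepsilon\le1$.*

**Proof.** The derivation of (16) did not use the form of the loss, so (i) follows from it.

For (ii), take $p,\gamma$ violating (18). Its left side is lower semicontinuous in $p$. We may therefore assume that $p_i$ is proportional to $\theta_in_i$, with positive integers $n_i$. Writing $s_i=\tau\theta_i\delta_i(p,\gamma)$, we then have $\prod_i\mu(s_i)^{n_i}>1$.

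In class $i$, give $X_1$ density $n_i/N$ on $[0,1]$ and $1-n_i/N$ on $(1,2]$. Make all other marginals uniform on $[0,1]$. On $B=[0,1]\times[0,1/N]^{K-1}$, Naive Bayes equals the chosen vector $p$. Let $\Gamma=\gamma$ on $B$ and $\Gamma=\Gamma_0$ elsewhere. Then

$$Ee^{\tau MG}=\prod_iE\prod_{k\le n_i}e^{s_iJ_{i,(k,1,\dots,1)}}.$$

Fix $i$ and $T>0$, and put $V_k=\min(e^{s_iJ_{i,(k,1,\dots,1)}},T)$. The variables $V_1,\dots,V_N$ are bounded and exchangeable. Hence

$$E\prod_{k\le n_i}V_k=E\Big(\frac1N\sum_{k\le N}V_k\Big)^{n_i}+O(1/N)\ge(EV_1)^{n_i}-O(1/N).$$

By Lemma 1, $EV_1\to E\min(e^{s_iY},T)$, and this increases to $\mu(s_i)$ as $T\to\infty$. So $\liminf_NEe^{\tau MG}\ge\prod_i\mu(s_i)^{n_i}>1$. The last assertion of (ii) follows from (i) and $\eta\to1$.

For (iii), inequality (17) holds for $b<1$. Bound the convex increasing function $-\log(1-bv)$ by its chord on $[-1,1]$. This gives $\log Ee^{b\lambda G}\le-\frac\lambda2\log(1-b^2)$. At $b=\varepsilon/2$ the right side is at most $\lambda\varepsilon^2/6$, and Markov's inequality finishes the proof. ∎

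## X. Conclusions

When all correlation models are equally probable, Naive Bayes is optimal in exponential mean, and the best exponent for the squared distance is $(1+o(1))N^K/\theta_*$. This contains the theorem of [1]. It extends that theorem to all but an exponentially small fraction of individual models, and to rules with partial knowledge of the correlations.

The exponent is sharp as a guarantee over all marginals, and particular marginals may allow a larger one. We have not computed $\eta(N,K)$ at finite size. There the second form of Theorem 1 supplies explicit constants.
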